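# MINIMAX RATES FOR PARTIALLY-GLOBAL FRÉCHET REGRESSION IN FLAT AND CURVED RESPONSE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tucker and Wu (2025) gave a pointwise rate for partially-global Fréchet regression with a Euclidean predictor $\mathbf X$ and a metric predictor $Z$. Their bias term is limited by the smoothness of $E(\mathbf X|Z)$. For bounded responses, under moment, growth, complexity, and Hölder conditions, we construct an estimator whose smoothing bias depends only on the exponent $\alpha\le1$ of the nonparametric component. Its finite-sample bound holds for every law of $Z$ on every separable metric space. The bound contains an additional global term, and we prove that such a term is unavoidable.

When the model holds, the size of this term depends on the response geometry. Let $Z\in[0,1]^D$, with a law restricted only by a small ball lower bound of order $h^{D_0}$ at the query point. Assume no smoothness of $E(\mathbf X|Z)$, and let the response space be a bounded Hadamard space with more than one point. Under quadratic growth, and for suitable constants in our assumptions, the minimax rate is $n^{-\alpha/(2\alpha+D_0)}+n^{-2\alpha/(2\alpha+D)}$ if that space is flat. It is $n^{-\alpha/(2\alpha+D_0)}+(n\log n)^{-\alpha/D}$ for every non-flat space satisfying an entropy condition.

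**Key words and phrases:** Fréchet regression, Hadamard space, minimax rate, nearest neighbors, non-Euclidean predictor, partially linear model.

## 1. Introduction

Distributions, covariance matrices, and trees now occur in regression problems both as responses and as predictors. Petersen and Müller (2019) handled such responses by estimating conditional Fréchet means. Finite-sample bounds for local versions of their method are given by Schötz (2022, 2026) and Im and Kurisu (2026), the last with minimax lower bounds. Choi et al. (2026) study an additive model.

The partially-global model of Tucker and Wu (2025) treats $\mathbf X\in\mathcal R^p$ globally and a metric predictor $Z$ locally. For scalar responses it corresponds to the semi-functional model of Aneiros-Pérez and Vieu (2006). Corollary 3 of Tucker and Wu (2025) gives their profile estimator the rate

$$O(h^{\beta_0/(\beta_1-1)})+O_p\big[\{n\varphi_z(h)\}^{-1/\{2(\beta_2-1)\}}\big],\qquad \beta_0=\min\{\beta_{0\mathbf X},\beta_{0Y}\}.\tag{1.1}$$

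Here $\varphi_z$ is the small ball probability at the query point, and $\beta_1,\beta_2$ are growth exponents. The numbers $\beta_{0\mathbf X}$ and $\beta_{0Y}$ are Hölder exponents of $E(\mathbf X|Z)$ and $E\{d^2(Y,y)|Z\}$.

Under the assumptions of Section 5, we sharpen this result in three ways.

1. We replace $\beta_0$ by the exponent $\alpha$ of the nonparametric component. The function $E(\mathbf X|Z)$ may be nowhere continuous.
2. We identify the cost of learning the global component. This determines the minimax rate for Hadamard responses on every separable predictor space, except for a logarithmic gap in a range of nearly parametric rates.
3. We show that correct specification can reduce this cost polynomially in a flat response space. It does not improve the rate in any non-flat Hadamard space, outside the same range, provided that the Hölder constant is large enough and the complexity of the predictor space is not concentrated at the query point.

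Several ingredients have precedents for scalar responses. Double cross-fitting is due to Newey and Robins (2018). McClean et al. (2024) combined it with nearest neighbors to estimate an expected conditional covariance, for Euclidean covariates with a density bounded above and below. Our flat exponent is a case of the exponent of Robins et al. (2008, 2009), and we use their ideas of close pairs and random bumps. Aronow and Lopatto (2026) study the effect of a rough design on variance estimation.

The effective sample size $n\log n$, and the polynomial methods behind it, are familiar from Wu and Yang (2019). For treatment effects with discrete covariates, Zeng et al. (2024) proved a lower bound of this kind and a faster rate under effect homogeneity. Tan and Syrgkanis (2026) report an estimator attaining that lower bound. The parts specific to the present paper are a construction valid in arbitrary predictor spaces and the dependence on the response geometry.

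Section 2 fixes notation, and Section 3 reviews and extends differencing. Section 4 defines the estimators. Sections 5 and 6 give upper and lower bounds, Section 7 gives examples, and Section 8 concludes. The proofs follow in the Supplementary Material.

## 2. Set Up

Let $(\mathbf X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Z,Y)\in\mathcal X\times\mathcal Z\times\mathcal Y$. Here $\mathcal X\subset\mathcal R^p$, and $(\mathcal Z,\delta)$ and $(\mathcal Y,d)$ are separable metric spaces. Replacing $\delta$ by $\min(\delta,1)$, we assume $\delta\le1$. A law is specified by the distribution $\mu$ of $Z$ and by everywhere defined conditional distributions of $\mathbf X$ given $Z$ and of $Y$ given $(\mathbf X,Z)$. Put

$$g(u)=E(\mathbf X|Z=u),\quad \Sigma=E\,\mathrm{cov}(\mathbf X|Z),\quad \boldsymbol\beta(y)=\Sigma^{-1}E\,\mathrm{cov}\{\mathbf X,d^2(Y,y)|Z\}.$$

**Definition 1** (Tucker and Wu, 2025). Let $s_\oplus(\mathbf x,u)$ minimize

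$$S_\oplus(y;\mathbf x,u)=E\{d^2(Y,y)|Z=u\}+\{\mathbf x-g(u)\}^T\boldsymbol\beta(y)$$

over $y\in\mathcal Y$, and let $m_\oplus(\mathbf x,u)$ minimize $E\{d^2(Y,y)|\mathbf X=\mathbf x,Z=u\}$. We say that *the model holds* if $m_\oplus=s_\oplus$ on $\mathcal X\times\mathcal Z$.

We fix a query point $(\mathbf x,z)$. As in (1.1), the target is $s=s_\oplus(\mathbf x,z)$, whether or not the model holds. Write

$$\varphi_u(h)=\mu\{u':\delta(u,u')\le h\},\qquad \rho_t(u)=\inf\{h\ge0:\varphi_u(h)\ge t\}.$$

A Hadamard space is a complete CAT(0) space. We call it *flat* if it is isometric to a closed convex subset of a Hilbert space. Closed convex subsets of the univariate Wasserstein space and of the Cholesky space are flat. Hyperbolic balls of dimension at least two and branching trees are not.

## 3. Differencing in the Partially Linear Model

Suppose that $Y=\mathbf X^T\boldsymbol\beta+f(Z)+\epsilon$. Subtracting two observations with nearby values of $Z$ almost removes $f$, so $\boldsymbol\beta$ can be estimated from the differences (Yatchew, 1997). This approach has two limitations. Its bias is governed by the nearest neighbor distance. Also, in a general metric space one observation can be the nearest neighbor of most others, and then its noise does not average out.

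### 3.1. Imitating a larger sample

Signed neighbor weights have been used to cancel terms in smooth bias expansions (Samworth, 2012; Okuno and Shimodaira, 2020). The following weights require no such expansion.

Let $K=2k+1$ and $m\ge\max(2K,16)$. Let $Q_l(v)=\sum_{r=0}^l\binom lr(-v)^r/r!$ be the Laguerre polynomials, and set $Q=\sum_{l=0}^k(k+1-l)Q_l$. Let $\pi$ be the probability density on $(0,1)$ proportional to $(1-t)^{m-K}Q\{(m-K)t\}^2$. Define $w_1,\dots,w_K$ by

$$\pi(t)=\sum_{j=1}^Kw_jb_j(t),\qquad b_j(t)=m\binom{m-1}{j-1}t^{j-1}(1-t)^{m-j}.\tag{3.1}$$

Let $Z_{(j)}$ be the $j$th nearest neighbor of $u$ among $m$ independent draws from $\mu$. Ties are broken by independent uniform labels.

**Lemma 1.** *Let $T$ have density $\pi$. Then $\sum_jw_j=1$, $\sum_j|w_j|\le2\cdot3^K$, and $ET\le24/(mK)$. For every $\mu$ and $u$, there is a random point $V$ such that $\delta(u,V)$ is distributed as $\rho_T(u)$ and, for all bounded measurable $\phi$,*

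$$\sum_{j=1}^Kw_jE\phi(Z_{(j)})=E\phi(V).$$

In expectation, the signed combination therefore acts like one neighbor from a sample of size of order $mK$.

### 3.2. Limiting the reuse of observations

Take points $Z_1,\dots,Z_m$ and an integer $2\le q<m$. Let $R_i$ be the distance from $Z_i$ to its $q$th nearest neighbor among the others, and let $\mathcal B_i=\{u:\delta(Z_i,u)<R_i/2\}$.

**Lemma 2.** *Each point of $\mathcal Z$ lies in at most $q$ of the balls $\mathcal B_i$. There are also pools $P_i\subset\{1,\dots,m\}\setminus\{i\}$ of size $q$ such that $\delta(Z_i,Z_k)\le4R_i$ for $k\in P_i$, and each index belongs to at most $2q$ pools.*

The proof constructs the pools by a greedy rule in the style of Mettu and Plaxton (2003).

## 4. Estimation of the Partially-Global Regression Function

### 4.1. General response spaces

Take disjoint sets $I_0,I_1,I_2$ of $m=\lfloor n/3\rfloor$ indices each. Construct $\mathcal B_i$ and $P_i$ from $I_0$. For $i\in I_0$, $k\in P_i$, and $l\in\{1,2\}$, let $\iota_l(i,j,k)$ be the index of the $j$th nearest neighbor of $Z_i$ in $I_l$ if that neighbor lies in $\mathcal B_i$. Otherwise, let $\iota_l(i,j,k)=k$. For quantities $A_i$ attached to the observations, define

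$$\Delta_l^{ik}A=A_i-\sum_{j=1}^Kw_jA_{\iota_l(i,j,k)},$$

$$\widehat C(A)=\frac1{mq(q-1)}\sum_{i\in I_0}\ \sum_{k,k'\in P_i,\ k\ne k'}(\Delta_1^{ik}\mathbf X)(\Delta_2^{ik'}A).\tag{4.1}$$

Put $\widehat\Sigma=\widehat C(\mathbf X^T)$. Let a bar denote the average over the $n_h$ observations with $\delta(Z_i,z)\le h$. Our estimator $\widehat s_\oplus$ minimizes

$$\widehat S(y)=\overline{d^2(Y,y)}+(\mathbf x-\overline{\mathbf X})^T\widehat\Sigma^{-1}\widehat C\{d^2(Y,y)\}.\tag{4.2}$$

Any measurable minimizer up to an additive error $n^{-\kappa/(2\kappa-2)}$ will do, with $\kappa$ as in Assumption 2 below. If $n_h=0$ or $\widehat\Sigma$ is singular, we return a fixed point.

### 4.2. Flat response spaces

For flat spaces we also use bias-minimizing linear weights, following Donoho (1994) and Armstrong and Kolesár (2018). For $\mathbf v\in\mathcal R^n$ with $\sum_iv_i=1$, put

$$\mathrm{bias}(\mathbf v)=\sup\Big\{\sum_iv_i\phi(Z_i)-\phi(z):\ |\phi(u)-\phi(u')|\le\delta^\alpha(u,u')\text{ for all }u,u'\Big\}.$$

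Choose $\mathbf v$ to minimize $\mathrm{bias}^2(\mathbf v)+\|\mathbf v\|^2$ subject to $\sum_iv_i=1$ and $\sum_iv_i\mathbf X_i=\mathbf x$. Let $\check s_\oplus$ minimize $\sum_iv_id^2(Y_i,y)$. If the constraints are infeasible, we return a fixed point. This estimator requires $\alpha$ but no bandwidth.

## 5. Theoretical Properties of the Estimators

### 5.1. General response spaces

Our first assumption requires variation in $\mathbf X$ only on average over $Z$.

**Assumption 1.** *We have $d\le B$, $\sup_uE(\|\mathbf X-\mathbf x\|^4|Z=u)\le B^4$, and $\Sigma\succeq\lambda\mathbf I$ for some $\lambda>0$.*

The next two are global forms of the growth and entropy conditions of Petersen and Müller (2019), with a Hilbert alternative added.

**Assumption 2.** *For some $c_0>0$ and $\kappa>1$, $S_\oplus(y;\mathbf x,z)-S_\oplus(s;\mathbf x,z)\ge c_0d^\kappa(y,s)$ for all $y$.*

**Assumption 3.** *Either $\mathcal Y$ embeds isometrically in a Hilbert space, or*

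$$\sup_{y\in\mathcal Y,\,r>0}\int_0^1\sqrt{1+\log\mathcal N\{\epsilon r,B_{\mathcal Y}(y,r)\}}\,d\epsilon\le J<\infty,$$

*where $\mathcal N\{\epsilon r,B_{\mathcal Y}(y,r)\}$ is the $\epsilon r$-covering number of the ball of radius $r$ about $y$.*

Let $f(u,y)=S_\oplus(y;\mathbf x,u)-S_\oplus(s;\mathbf x,u)$.

**Assumption 4.** *For some $\alpha\in(0,1]$ and $\gamma\in[0,1]$, and all $u,u',y$,*

$$|f(u,y)-f(u',y)|\le L\,d(y,s)\,\delta^\alpha(u,u'),\qquad\|g(u)-g(u')\|\le L\delta^\gamma(u,u').$$

*The second condition is omitted when $\gamma=0$.*

In the partially linear model, the first condition says that the nonparametric component is $\alpha$-Hölder. The factor $d(y,s)$ also appears in Im and Kurisu (2026), but is not written in the Hölder condition of Tucker and Wu (2025). With that factor included and exponents at most one, their condition implies ours with $\alpha=\beta_0$ and $\gamma=\beta_{0\mathbf X}$. The two sets of assumptions are not nested. Ours are uniform, but need neither higher moments, continuity of $g$, nor $nh^2\to\infty$.

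**Definition 2.** Put $a=\alpha+\gamma$. For an integer $N\ge2$ and $\mathcal A\subset\mathcal Z$, define

$$\Gamma(N)=\sup_{0<t<1}\frac{E\rho_t^a(Z)}{1+Nt},\qquad G_{\mathcal A}(N)=\frac1N\sup_{U\subset\mathcal A,\ 2\le|U|\le N}\ \sum_{u\in U}\delta^a(u,U\setminus\{u\}).$$

Write $G=G_{\mathcal Z}$. Let $\mathrm{sep}(N)$ be the supremum of the smallest pairwise distance over $N$-point subsets of $\mathcal Z$. Empty suprema are zero, and noninteger arguments are rounded up.

Thus $\Gamma$ depends on the actual design, while $G$ is a worst-case nearest neighbor cost.

**Lemma 3.** *The sequence $G(N)$ is nonincreasing, $NG(N)$ is nondecreasing, and*

$$\mathrm{sep}(N)^a\le G(N)\le N^{-1}\sum_{k=1}^N\mathrm{sep}(k\vee2)^a.$$

*For every $\mu$ and $h>0$, $\Gamma(N)\le\min\big[4G(N),\ h^a+E[\{1+N\varphi_Z(h)\}^{-1}]\big]$.*

**Theorem 1.** *Suppose Assumptions 1–4 hold, and take $q=\lceil1+16B^2/\lambda\rceil$. There is a constant $C$, depending only on $p,B,\lambda,c_0,\kappa,J,L$, such that for $n\ge C$, odd $K\le\log n$, $h>0$ with $\varphi_z(h)>0$, and $t\ge1$,*

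$$P\big\{d(\widehat s_\oplus,s)>(t\varepsilon_n)^{1/(\kappa-1)}\big\}\le\frac Ct,\qquad\varepsilon_n=h^\alpha+\{n\varphi_z(h)\}^{-1/2}+\Gamma(nK)+\frac{10^K}{\sqrt n}.$$

The constant depends on neither $\mathcal Z$ nor $\mu$. Taking $K=1$ and using Lemma 3 gives the counterpart of (1.1).

**Corollary 1.** *Suppose also that $\varphi_u(h)\ge c\varphi_z(h)$ for $\mu$-almost every $u$, with $c>0$ fixed. Then*

$$d(\widehat s_\oplus,s)=O_p\big[h^{\alpha/(\kappa-1)}+\{n\varphi_z(h)\}^{-1/\{2(\kappa-1)\}}\big].$$

### 5.2. Flat response spaces when the model holds

Define

$$r_n(\mu)=\inf_{h>0}\big[h^\alpha+\{n\varphi_z(h)\}^{-1/2}\big],\qquad\omega_n=\min_{N\ge n}\Big\{\mathrm{sep}(N)^\alpha+\frac{\sqrt N}n\Big\}.$$

**Theorem 2.** *Suppose that $\mathcal Y$ is flat, the model holds, and Assumptions 1 and 4 hold with $\gamma=0$. There is $C=C(p,B,\lambda,L)$ such that, for $n\ge C$ and $t\ge1$,*

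$$P\big[d(\check s_\oplus,s)>t\{r_n(\mu)+\omega_n\}\big]\le C/t.$$

## 6. Minimax Properties

In this section, $\mathcal Y$ is a bounded Hadamard space with at least two points, $\mathcal X=[-1,1]^p$, and $x_1>0$. Fix $\kappa=2$, $c_0=1$, $\lambda\le1/6$, $L>0$, and $B\ge\max(2\sqrt p,\mathrm{diam}\,\mathcal Y)$.

Let $\mu_0$ be any law on $\mathcal Z$, and write $r_n=r_n(\mu_0)$. Let $\mathcal P$ consist of the laws satisfying Assumptions 1, 2, and 4 and

$$\varphi_z(h)\ge\tfrac12\mu_0\{u:\delta(u,z)\le h\}\quad\text{for all }h>0.$$

Let $\mathcal M\subset\mathcal P$ consist of the laws for which the model holds. We measure risk by

$$\mathfrak R_n(\mathcal Q)=\inf_{\tilde s}\inf\Big[t\ge0:\sup_{P\in\mathcal Q}P\{d(\tilde s,s)>t\}\le\tfrac14\Big],$$

where $\tilde s$ ranges over all estimators, possibly randomized.

**Theorem 3.** *In each of the following cases there is $c>0$ such that the bound holds for all large $n$.*

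*(i) $\mathfrak R_n(\mathcal P)\ge c\{r_n+G(n\log n)\}$.*

*(ii) If $\mathcal Y$ is not flat, $\mathcal A=\{u:\delta(u,z)\ge\epsilon_0\}$ with $\epsilon_0>0$, and $L\ge8B/\epsilon_0$, then $\mathfrak R_n(\mathcal M)\ge c\{r_n+G_{\mathcal A}(n\log n)\}$.*

*(iii) If $\gamma=0$, then $\mathfrak R_n(\mathcal M)\ge c(r_n+\omega_n)$.*

To match these bounds with Theorem 1, consider the condition

$$G(n)=O(r_n),\quad\text{or}\quad r_n+G(n)\ge n^{-1/2+\eta}\ \text{ for some }\eta\in(0,1/2)\text{ and all large }n.\tag{6.1}$$

**Corollary 2.** *Suppose Assumption 3 holds.*

*(i) Under (6.1), $\mathfrak R_n(\mathcal P)\asymp r_n+G(n\log n)$. Without (6.1), this holds up to a factor $\log n$.*

*(ii) Under (6.1) and the conditions of Theorem 3(ii), if $G_{\mathcal A}\asymp G$, then $\mathfrak R_n(\mathcal M)\asymp r_n+G(n\log n)$.*

*(iii) If $\mathcal Y$ is flat and $\gamma=0$, then $\mathfrak R_n(\mathcal M)\asymp r_n+\omega_n$.*

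The difference between (ii) and (iii) arises because Definition 1 restricts only minimizers. In a flat space, this forces a common slope at all values of $Z$, so a small number of very close pairs can reveal it. In a non-flat space, the response law can be perturbed in a direction that leaves the Fréchet mean unchanged far from $z$ but moves it at $z$.

In the laws used for the global lower bounds, $X_1$ is constant given $Z=z$, so the slope must be learned elsewhere. Such laws are allowed whenever only $\Sigma$ is assumed invertible.

## 7. Examples

**Example 1.** *A rough conditional mean.* Let $Z$ be uniform on $[0,1]^2$ and $\kappa=2$. Let $\alpha=1$, and let $g$ be Hölder of order $1/4$ and no more. The best rate in (1.1) is $n^{-1/10}$. Corollary 1 gives $n^{-1/4}$, and still does so if $g$ is merely measurable.

**Example 2.** *Different local and global dimensions.* In Section 6, let $\mathcal Z=[0,1]^D$ with the maximum metric. Let the ball of radius $h\le1$ about $z$ have $\mu_0$-mass of order $h^{D_0}$, where $0\le D_0\le D$. Take $\gamma=0$ and $L\ge32B$, and suppose Assumption 3 holds.

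Here $\mathrm{sep}(N)\asymp N^{-1/D}$. If $D>2\alpha$, Lemma 3 gives $G(N)\asymp N^{-\alpha/D}$. The same holds for $G_{\mathcal A}$ with $\epsilon_0=1/4$, since $\mathcal A$ contains a cube. If $D\le2\alpha$, then $G(n)=O(n^{-1/2})=O(r_n)$. We obtain these rates.

| Response space | Class | Minimax rate |
|---|---|---|
| Flat | $\mathcal M$ | $n^{-\alpha/(2\alpha+D_0)}+n^{-2\alpha/(2\alpha+D)}$ |
| Not flat | $\mathcal M$ | $n^{-\alpha/(2\alpha+D_0)}+(n\log n)^{-\alpha/D}$ |
| Either | $\mathcal P$ | $n^{-\alpha/(2\alpha+D_0)}+(n\log n)^{-\alpha/D}$ |

When the model holds, the purely local rate is therefore attainable exactly when $D\le2\alpha+2D_0$ in flat spaces, and exactly when $D\le2\alpha+D_0$ in non-flat spaces.

**Example 3.** *A distribution as predictor.* For distributions on $[0,1]$ with the 2-Wasserstein metric, the classical entropy bounds for monotone functions give $\mathrm{sep}(N)\asymp1/\log N$. Under Assumption 3 with $\gamma=0$, both classes then have rate $r_n+(\log n)^{-\alpha}$, even if $z$ is an atom. Hence no estimator satisfies a purely local bound of the form (1.1) uniformly over these designs.

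## 8. Concluding Remarks

Under our assumptions, the error of partially-global Fréchet regression has a local part that does not involve the smoothness of $E(\mathbf X|Z)$. It also has a global part that can depend on the geometry of both spaces.

We have not removed the logarithmic gap when (6.1) fails, or determined the rate over $\mathcal M$ for flat spaces when $\gamma>0$. Our lower bounds concern quadratic growth and worst-case risk, so they do not describe the profile estimator at a fixed law. Smoothness above one and adaptation to $\alpha$ are not treated.

## Supplementary Material

Constants $c,C$ may change from line to line.

### S1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Write $m'=m-K\ge8$, and let $\|\cdot\|$ be the norm of $L^2((0,\infty),e^{-v}dv)$. The $Q_l$ are orthonormal and satisfy $vQ_l=(2l+1)Q_l-(l+1)Q_{l+1}-lQ_{l-1}$. With $c_l=(k+1-l)_+$, this gives

$$\frac{\int vQ^2e^{-v}dv}{\|Q\|^2}=\frac{\sum_l(l+1)(c_l-c_{l+1})^2}{\sum_lc_l^2}=\frac3{K+2}\le1.$$

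By Markov's inequality, $[0,2]$ carries at least half of $\|Q\|^2$. On that interval, $(1-v/m')^{m'}\ge e^{-v}(1-v^2/m')\ge e^{-v}/2$. The normalizing integral of $\pi$ is therefore at least $\|Q\|^2/(4m')$. Since $(1-t)^{m'}\le e^{-m't}$, we get $ET\le12/\{m'(K+2)\}\le24/(mK)$.

For $r\le K-1$, multiplying by $\{t+(1-t)\}^{K-1-r}$ shows that $t^r(1-t)^{m'}$ is a nonnegative combination of the linearly independent densities $b_j$. The coefficients sum to its integral, which is at most $r!/(m')^{r+1}$. Thus (3.1) defines the weights, and $\sum_jw_j=1$. The coefficients of $Q^2$ alternate in sign, so

$$\sum_j|w_j|\le4\|Q(-\cdot)\|^2/\|Q\|^2.$$

Now $\|Q_l(-\cdot)\|\le\sum_r\binom lr\sqrt{(2r)!}/r!\le3^l$. Cauchy–Schwarz gives $\sum_j|w_j|\le4\sum_{l\le k}9^l\le2\cdot3^K$.

Finally, let $U_i$ be the tie-breaking labels, and set

$$T_i=\mu\{\delta(u,\cdot)<\delta(u,Z_i)\}+U_i\,\mu\{\delta(u,\cdot)=\delta(u,Z_i)\}.$$

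The $T_i$ are independent and uniform. Almost surely, they order the neighbors and satisfy $\delta(u,Z_i)=\rho_{T_i}(u)$. Hence $E\phi(Z_{(j)})=E\{b_j(T_1)\phi(Z_1)\}$. Take $V$ to have the law of $Z_1$ after reweighting by $\pi(T_1)$. ∎

**Proof of Lemma 2.** Among the indices with $u\in\mathcal B_i$, choose $i$ maximizing $\delta(Z_i,u)$. Every other such index $k$ has $\delta(Z_i,Z_k)\le2\delta(Z_i,u)<R_i$. There are at most $q-1$ of these.

For the pools, process the indices in nondecreasing order of $R_i$. Call $c$ a center if $\delta(Z_c,Z_{c'})>2R_c$ for all earlier centers $c'$. Its core consists of $c$ and its $q$ nearest neighbors. The cores are disjoint by the triangle inequality.

Start one list with each core. In the same order, append each index $i$ outside the cores to the list of an earlier center within distance $2R_i$. The pool of a core member is the rest of its core. The pool of an appended index consists of its $q$ predecessors in the list. Each index then belongs to at most $2q$ pools.

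An appended index $i$ and all its predecessors are within $2R_i$ of their center, which gives the distance bound for $i$. For $i$ in the core of $c$, it suffices to show $R_c\le2R_i$. This is clear unless $i$ precedes $c$. In that case some center $c'$, no later than $i$, is within $2R_i$ of $Z_i$. Then $2R_c<\delta(Z_c,Z_{c'})\le R_c+2R_i$. ∎

**Proof of Lemma 3.** By definition, $NG(N)$ is nondecreasing. Keeping only the points with the largest nearest neighbor distances decreases none of those distances, so $G$ is nonincreasing. The $k$th largest such distance is at most $\mathrm{sep}(k\vee2)$, which gives the upper bound on $G$. The lower bound is immediate.

We have $\rho_t(u)\le h$ when $t\le\varphi_u(h)$, and $\rho_t(u)\le1$ always. This gives the second bound on $\Gamma$.

For the first, let $t\le1/2$ and $j=\lfloor1/(2t)\rfloor$. The open ball of radius $\rho_t(u)$ about $u$ has mass at most $t$. Thus $j$ independent draws all miss it with probability at least $1/2$. By exchangeability of $j+1$ draws, in which repeated points have nearest neighbor distance zero,

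$$E\rho_t^a(Z)\le2G(j+1)\le2\max(1,2Nt)G(N).$$

For $t>1/2$, we have $E\rho_t^a(Z)\le G(2)\le NtG(N)$. ∎

### S2. Proof of Theorem 1

Translate $\mathbf X$ so that $\mathbf x=\mathbf 0$. Then $\|g\|\le B$.

**Step 1: maximal inequalities.** In the entropy case, let $\mathcal L$ be the space of Lipschitz functions on $\mathcal Y$ vanishing at $s$, normed by the Lipschitz constant. In the Hilbert case, let $\mathcal L$ be the Hilbert space, with $\phi$ acting as $y\mapsto\langle\phi,y-s\rangle$. Write $|\phi|_r=\sup_{d(y,s)\le r}|\phi(y)|$.

For independent $\mathcal L$-valued $H_i$,

$$E\Big|\sum_i(H_i-EH_i)\Big|_r\le Cr\Big(\sum_iE\|H_i\|^2\Big)^{1/2}.\tag{S.1}$$

If $H$ is an $\mathcal L$-valued function of independent variables, and changing the $i$th variable changes $H$ by at most $c_i$ in norm, then

$$E|H-EH|_r\le Cr\Big(\sum_ic_i^2\Big)^{1/2}.\tag{S.2}$$

In a Hilbert space these follow from orthogonality and the Efron–Stein inequality. The same argument gives the corresponding bounds for the Frobenius norm of a matrix.

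In the entropy case, symmetrize the sum in (S.1) and condition on the $H_i$. Hoeffding's inequality makes its increments sub-Gaussian with scale $d(y,y')(\sum_i\|H_i\|^2)^{1/2}$. In (S.2), McDiarmid's inequality gives sub-Gaussian increments with scale $d(y,y')(\sum_ic_i^2)^{1/2}$. Dudley's entropy bound and Assumption 3 finish both cases. See Boucheron, Lugosi and Massart (2013) for these standard inequalities.

**Step 2: the criterion error.** Put $\xi(y)=d^2(Y,y)-d^2(Y,s)-d^2(s,y)$. Then $\xi\in\mathcal L$ and $\|\xi\|\le4B$. In the Hilbert case, $\xi=-2(Y-s)$. Define

$$A=\xi-\mathbf X^T\Sigma^{-1}E\,\mathrm{cov}(\mathbf X,\xi|Z).$$

Then $E(\|A\|^4|Z)\le C$ and $E\,\mathrm{cov}(\mathbf X,A|Z)=0$. Also,

$$f_0(u,y):=E\{A(y)|Z=u\}=f(u,y)-d^2(s,y).$$

Because $\widehat C$ is linear and annihilates constants,

$$\mathcal E(y):=\widehat S(y)-\widehat S(s)-f(z,y)=\overline A(y)-f_0(z,y)-\overline{\mathbf X}^T\widehat\Sigma^{-1}\widehat C\{A(y)\}.\tag{S.3}$$

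**Step 3: fluctuation of $\widehat C$.** Let $W$ be either $A$ or $\mathbf X^T$, and let $\phi(u)=E(W|Z=u)$. Let $\mathcal F$ be generated by all the $Z_i$ and tie-breaking labels, and let $\mathcal F_0=\sigma(Z_i:i\in I_0)$.

Group the terms of (4.1) by $i$. Each summand uses at most $2K+q+1$ observations. By Lemma 2, each observation is used by at most $2q+1$ summands. Given $\mathcal F$, greedy coloring therefore splits the summands into at most $CK$ classes of independent variables. Each summand has conditional $L^2$ norm at most $C9^K/m$, by Lemma 1 and the fourth moment bounds. Apply (S.1) to each class and sum by Cauchy–Schwarz. This bounds $\widehat C(W)-E\{\widehat C(W)|\mathcal F\}$ at the scale $C\sqrt K9^K/\sqrt m$.

The two factors in each product in (4.1) share only observation $i$. Hence

$$E\{(\Delta_1^{ik}\mathbf X)(\Delta_2^{ik'}W)|\mathcal F\}=\mathrm{cov}(\mathbf X,W|Z=Z_i)+\{\Delta_1^{ik}g(Z)\}\{\Delta_2^{ik'}\phi(Z)\}.$$

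Given $\mathcal F_0$, changing one predictor and its label in $I_1\cup I_2$ affects summand $i$ only if the old or new point lies in $\mathcal B_i$. At most $2q$ summands change, each by at most $C9^K/m$. Thus (S.2) applies to $E\{\widehat C(W)|\mathcal F\}-E\{\widehat C(W)|\mathcal F_0\}$. The average of the conditional covariances is controlled by (S.1).

Given $\mathcal F_0$, let $V_i$ be the point of Lemma 1 for $u=Z_i$. Put $V_{ik}=V_i$ if $V_i\in\mathcal B_i$, and $V_{ik}=Z_k$ otherwise. Write $E_0$ for expectation given $\mathcal F_0$. Lemma 1 and the independence of the folds $I_1,I_2$ now yield

$$\widehat C(W)=E\,\mathrm{cov}(\mathbf X,W|Z)+\mathcal D(W)+\mathcal V(W),\tag{S.4}$$

where $\mathcal D(W)$ is the average over $i$ and $k\ne k'$ of

$$\{g(Z_i)-E_0g(V_{ik})\}\{\phi(Z_i)-E_0\phi(V_{ik'})\}.$$

Since $\sqrt K9^K\le C10^K$, the remainder satisfies

$$E|\mathcal V(A)|_r\le Cr10^K/\sqrt n,\qquad E\|\mathcal V(\mathbf X^T)\|\le C10^K/\sqrt n.$$

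**Step 4: bias and invertibility.** Lemma 2 gives $\delta(Z_i,V_{ik})\le8\delta(Z_i,V_i)$. By Assumption 4 and Jensen's inequality, each term of $\mathcal D(A)$ has $|\cdot|_r$ at most $CrE_0\delta^a(Z_i,V_i)$. When $\gamma=0$, we use $\|g\|\le B$ here. With $T$ independent of $Z$ and $m\ge n/4$,

$$E\rho_T^a(Z)\le(1+nK\,ET)\Gamma(nK)\le97\,\Gamma(nK).$$

Therefore

$$E|\widehat C(A)|_r\le Cr\varepsilon_n.\tag{S.5}$$

For a unit vector $\mathbf e$, put $t_k=\mathbf e^T\{g(Z_i)-E_0g(V_{ik})\}$. Then $|t_k|\le2B$, and

$$\frac{\sum_{k\ne k'}t_kt_{k'}}{q(q-1)}\ge-\frac{\sum_kt_k^2}{q(q-1)}\ge-\frac{4B^2}{q-1}\ge-\frac\lambda4.$$

By (S.4), $\|\widehat\Sigma^{-1}\|_{\mathrm{op}}\le2/\lambda$ whenever $\|\mathcal V(\mathbf X^T)\|\le\lambda/4$. Chebyshev's inequality also gives

$$P\{n_h\ge n\varphi_z(h)/2,\ \|\overline{\mathbf X}\|\le2B\}\ge1-6/\{n\varphi_z(h)\}.\tag{S.6}$$

Let $\Omega$ be the intersection of these two events. Then $P(\Omega^c)\le C\varepsilon_n$.

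**Step 5: the minimizer.** Given $\mathcal F$, (S.1) and Assumption 4 bound the mean of $|\overline A-f_0(z,\cdot)|_r$ by $Cr(h^\alpha+n_h^{-1/2})$. With (S.3) and (S.5), this gives $E(|\mathcal E|_r1_\Omega)\le Cr\varepsilon_n$.

Put $d_j=2^j(t\varepsilon_n)^{1/(\kappa-1)}$. The optimization error is at most $d_j\varepsilon_n$. If $d_j<d(\widehat s_\oplus,s)\le2d_j$ on $\Omega$, Assumption 2 implies $|\mathcal E|_{2d_j}+d_j\varepsilon_n\ge c_0d_j^\kappa$. Markov's inequality gives

$$P\{d(\widehat s_\oplus,s)>d_0\}\le C\varepsilon_n+C\sum_{j\ge0}\varepsilon_nd_j^{1-\kappa}\le C\varepsilon_n+C/t.$$

The left side is zero unless $t\varepsilon_n<B^{\kappa-1}$, in which case $\varepsilon_n\le C/t$. ∎

### S3. Proof of Theorem 2

Regard $\mathcal Y$ as a closed convex subset of a Hilbert space, with metric projection $\Pi$. Again take $\mathbf x=\mathbf 0$.

**Step 1: the model forces linearity.** Put

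$$\ell(\mathbf x',u)=E(Y|Z=u)+\{\mathbf x'-g(u)\}^T\Sigma^{-1}E\,\mathrm{cov}(\mathbf X,Y|Z).$$

Expanding squares gives $s_\oplus=\Pi\ell$, $m_\oplus=E(Y|\mathbf X,Z)$, and $\check s_\oplus=\Pi\sum_iv_iY_i$.

The variable $\ell(\mathbf X,Z)$ is the $L^2$ projection of $m_\oplus(\mathbf X,Z)$ onto the partially linear functions. Thus $E\langle\ell-m_\oplus,\ell-s\rangle=0$. Since $m_\oplus=\Pi\ell$, we also have $\langle\ell-m_\oplus,m_\oplus-s\rangle\ge0$. Subtracting shows that $E\|\ell-m_\oplus\|^2\le0$. Hence $\epsilon_i=Y_i-\ell(\mathbf X_i,Z_i)$ has mean zero given the predictors.

The projection inequality gives

$$\|\check s_\oplus-s\|^2\le\Big\langle\sum_iv_iY_i-\ell(\mathbf 0,z),\ \check s_\oplus-s\Big\rangle.$$

The constraints give $\sum_iv_i\ell(\mathbf X_i,Z_i)=\sum_iv_i\ell(\mathbf 0,Z_i)$. By Assumption 4, $\langle\ell(\mathbf 0,\cdot),y-s\rangle$ is $\alpha$-Hölder with constant $L\|y-s\|/2$. Consequently,

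$$d(\check s_\oplus,s)\le\tfrac L2\,\mathrm{bias}(\mathbf v)+\Big\|\sum_iv_i\epsilon_i\Big\|.\tag{S.7}$$

The last term has conditional mean at most $B\|\mathbf v\|$. It remains to exhibit good feasible weights.

**Step 2: informative close pairs.** Let $N\ge n$ attain $\omega_n$. A maximal set with pairwise distances exceeding $\mathrm{sep}(N)$ has fewer than $N$ points. So $\mathcal Z$ has a partition into at most $N$ cells of diameter at most $2\,\mathrm{sep}(N)$. Using independent labels, split each cell of mass $u>0$ into $\lceil Nu\rceil$ equally likely cells. This gives at most $2N$ cells, with masses $\mu_k\le1/n$.

Fix a unit vector $\mathbf e$. Call a pair good if $|\mathbf e^T(\mathbf X-\mathbf X')|\ge\sqrt\lambda$ and $\|\mathbf X\|,\|\mathbf X'\|\le C_1$. Let $\pi_k$ be the probability that two independent draws from cell $k$ form a good pair.

Draw a cell with probabilities $\mu_k$, and then draw two observations from it. The variable $\mathbf e^T(\mathbf X-\mathbf X')$ has second moment at least $2\lambda$ and fourth moment at most $16B^4$. By Cauchy–Schwarz, its square is at least $\lambda$ with probability at least $\lambda^2/(16B^4)$. For a large enough constant $C_1$, Markov's inequality then gives $\sum_k\mu_k\pi_k\ge\lambda^2/(32B^4)$.

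Let $E_k$ be the event that cell $k$ contains exactly two observations and that they form a good pair. Put $M=\sum_k1_{E_k}$. Then

$$EM=\binom n2\sum_k\mu_k^2(1-\mu_k)^{n-2}\pi_k\ge cn^2\frac{(\sum_k\mu_k\pi_k)^2}{2N}\ge\frac{cn^2}N.$$

For $k\ne l$, the multinomial formula and $1-\mu_k-\mu_l\le(1-\mu_k)(1-\mu_l)$ give $P(E_k\cap E_l)\le(1-1/n)^{-4}P(E_k)P(E_l)$. Hence $\mathrm{var}(M)\le EM+C(EM)^2/n$. It follows that $M\ge cn^2/N$ except with probability $CN/n^2$.

**Step 3: feasible weights.** Give the two members of each such pair the weights $\pm1/M$, with the positive weight on the larger value of $\mathbf e^T\mathbf X$. The resulting vector $\mathbf v^{\mathbf e}$ sums to zero and has norm at most $C\sqrt N/n$. It satisfies $|\sum_iv_i^{\mathbf e}\phi(Z_i)|\le2\,\mathrm{sep}(N)^\alpha$ for every $\phi$ in the definition of the bias. Also, $\mathbf b_{\mathbf e}=\sum_iv_i^{\mathbf e}\mathbf X_i$ satisfies $\mathbf e^T\mathbf b_{\mathbf e}\ge\sqrt\lambda$ and $\|\mathbf b_{\mathbf e}\|\le2C_1$.

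Do this for every $\mathbf e$ in a fixed $\sqrt\lambda/(4C_1)$-net of the unit sphere. The convex hull of the $\mathbf b_{\mathbf e}$ has support function at least $\sqrt\lambda/2$, so it contains the centered ball of that radius.

Choose $h$ attaining $r_n(\mu)$ within a factor of two. On the event in (S.6), add $4B/\sqrt\lambda$ times a suitable convex combination of the $\mathbf v^{\mathbf e}$ to the local averaging weights, so as to cancel $\overline{\mathbf X}$. The result is feasible and satisfies

$$\mathrm{bias}(\mathbf v)+\|\mathbf v\|\le C\{r_n(\mu)+\omega_n\}.$$

The optimal weights obey the same bound with a larger constant. The exceptional probability is at most $C\{r_n(\mu)+\omega_n\}$. Apply Markov's inequality to (S.7), and use $d\le B$ as at the end of S2. ∎

### S4. A geometric lemma

In a bounded Hadamard space, every probability measure $\nu$ has a unique Fréchet mean $\bar\nu$, and

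$$\int d^2(\cdot,y)\,d\nu-\int d^2(\cdot,\bar\nu)\,d\nu\ge d^2(y,\bar\nu)\tag{S.8}$$

for all $y$ (Sturm, 2003, Propositions 4.3 and 4.4).

**Lemma 4.** *There are probability measures $\nu_+,\nu_-,\nu_0$ on $\mathcal Y$ and constants $\tau\in(0,1/2]$ and $c_1>0$ such that $\nu_0\ge\tau(\nu_++\nu_-)$, and the Fréchet means $y_\theta$ of $\nu_0+\theta(\nu_+-\nu_-)$ satisfy*

$$d(y_\theta,y_{\theta'})\ge c_1(\theta-\theta'),\qquad-\tau\le\theta'\le0\le\theta\le\tau.\tag{S.9}$$

*(a) One may take $\nu_\pm$ to be point masses and $\nu_0=(\nu_++\nu_-)/2$.*

*(b) If $\mathcal Y$ is not flat, one may instead take $\nu_+$ and $\nu_-$ to have the same Fréchet mean.*

**Proof.** In (a), take two distinct points. Then $y_\theta$ moves at constant speed along the geodesic between them.

For (b), let $o$ be the midpoint of two points $y',y''$, and put

$$\Phi(y)=\tfrac12d^2(y',y)+\tfrac12d^2(y'',y)-d^2(o,y).$$

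Suppose first that $\Phi$ is constant for every choice of $y',y''$. Then each difference $d^2(w,\cdot)-d^2(w',\cdot)$ is affine along geodesics. By induction on the size of the support, every finitely supported probability measure $\nu$ satisfies $\int d^2(\cdot,w)\,d\nu=d^2(\bar\nu,w)+\text{constant}$. For two such measures, it follows that

$$\iint d^2\,d(\nu-\nu')\,d(\nu-\nu')=-2d^2(\bar\nu,\bar\nu')\le0.$$

A metric whose square is conditionally negative definite embeds isometrically in a Hilbert space (Schoenberg, 1938). The image is complete and geodesic, hence closed and convex. This would make $\mathcal Y$ flat.

We may therefore choose $y',y'',w$ with $\Phi(w)\ne\Phi(o)$. Let $\nu_+$ be uniform on $\{y',y''\}$, and let $\nu_-$ and $\nu_w$ be the point masses at $o$ and $w$. Both $\nu_+$ and $\nu_-$ have mean $o$. For $t\in[0,1)$ and $\theta\in[0,1]$, let $y(t,\theta)$ be the mean of

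$$\nu_{t,\theta}=t\nu_w+(1-t)\{(1-\theta)\nu_-+\theta\nu_+\}.$$

The curve $t\mapsto y(t,0)$ is the geodesic from $o$ to $w$. Suppose that $y(t,1)=y(t,0)$ for all $t$. Comparing the Fréchet function of $\nu_{t,1}$ at $y(t,0)$ and $y(t',0)$ gives

$$\Phi\{y(t,0)\}-\Phi\{y(t',0)\}\le d^2(o,w)(t-t')^2/(1-t)$$

for all $t,t'$. Then $\Phi$ has derivative zero along this geodesic, contradicting $\Phi(w)\ne\Phi(o)$.

Fix $t$ with $y(t,1)\ne y(t,0)$, and put $\phi(\theta)=\Phi\{y(t,\theta)\}$. Adding two instances of (S.8) gives

$$2d^2\{y(t,\theta),y(t,\theta')\}\le(1-t)(\theta-\theta')\{\phi(\theta')-\phi(\theta)\}.$$

As $\Phi$ is $4B$-Lipschitz, this shows that $\phi$ is Lipschitz and that $\phi(1)<\phi(0)$. Hence $\phi'(\theta_0)<0$ at some $\theta_0\in(0,1)$. For $\theta'\le\theta_0\le\theta$ close enough to $\theta_0$,

$$4B\,d\{y(t,\theta),y(t,\theta')\}\ge\phi(\theta')-\phi(\theta)\ge|\phi'(\theta_0)|(\theta-\theta')/2.$$

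Take $\nu_0=\nu_{t,\theta_0}$ and $\tau$ small enough. ∎

### S5. Proof of Theorem 3

**Step 1: a family of laws.** Let $X_2,\dots,X_p$ be fair signs, independent of each other and of everything else. In this proof, $g(u)=E(X_1|Z=u)$. Given $(\mathbf X,Z)=(\mathbf x',u)$, let $Y$ have law

$$\nu(u)+\vartheta(x_1',u)(\nu_+-\nu_-),\qquad|\vartheta|\le\tau.$$

For the global bound in part (ii), use Lemma 4(b) and set

$$\nu(u)=\chi(u)\nu_0+\{1-\chi(u)\}\frac{\nu_++\nu_-}2,\qquad\chi(u)=\{1-\delta(u,z)/\epsilon_0\}_+.$$

Everywhere else, use Lemma 4(a) and $\nu(u)=\nu_0$.

The criterion $S_\oplus(\cdot;\mathbf x',u)$ is then the Fréchet function of $\nu(u)+\theta(x_1',u)(\nu_+-\nu_-)$, where

$$\theta(x_1',u)=M(u)+b\{x_1'-g(u)\},\quad M(u)=E(\vartheta|Z=u),\quad b=\frac{E\,\mathrm{cov}(X_1,\vartheta|Z)}{E\,\mathrm{var}(X_1|Z)}.$$

If $|\theta|\le\tau$, then (S.8) gives Assumption 2, and $s=y_{\theta(x_1,z)}$.

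Write $[\cdot]_\alpha$ for the Hölder seminorm. Since $|d^2(\cdot,y)-d^2(\cdot,s)|\le2Bd(y,s)$, the first condition of Assumption 4 holds if $[\theta(x_1,\cdot)]_\alpha\le L/(8B)$. In part (ii), the cutoff $\chi$ contributes at most $4B/\epsilon_0\le L/2$.

We also use bump functions. For a finite set $U$ and $u_k\in U$, put

$$\varrho_k=\delta(u_k,U\setminus\{u_k\}),\qquad\psi_k(u)=\{1-2\delta(u,u_k)/\varrho_k\}_+.$$

The sets $\{\psi_k>0\}$ are disjoint, so for $0<\alpha'\le1$,

$$\Big[\sum_kc_k\psi_k\Big]_{\alpha'}\le4\max_k|c_k|\varrho_k^{-\alpha'}.\tag{S.10}$$

We always discard a point of $U$ nearest to $z$, without changing the $\varrho_k$. The remaining points satisfy $\delta(u_k,z)\ge\varrho_k/2$, so their bumps vanish at $z$.

Below, the $\eta_k$ are independent fair signs, and $c_*>0$ is a sufficiently small constant. We use the usual testing bound. If the targets under two priors are at least $2t$ apart, and the data mixtures have total variation distance $v$, then any estimator errs by at least $t$ with probability at least $(1-v)/2$ under one of the priors.

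**Step 2: the local term.** Take $\mu=\mu_0$, and let $X_1$ be a fair sign independent of $Z$. With $\epsilon=r_n/2\le1$, compare $\vartheta=0$ with $\vartheta=c_*\{\epsilon-\delta^\alpha(u,z)\}_+$. Both laws belong to $\mathcal M$.

The definition of $r_n$ implies $\mu_0\{\delta^\alpha(\cdot,z)<\epsilon\}\le1/(n\epsilon^2)$. The Kullback–Leibler divergence between the samples is therefore at most $4nE\vartheta^2\le4c_*^2$. By Pinsker's inequality and (S.9), $\mathfrak R_n(\mathcal M)\ge cr_n\ge cn^{-1/2}$.

**Step 3: a moment matching prior.** Put $N=\lceil n\log n\rceil$ and, in this proof, $K=\lceil2\log n\rceil$. Let $t_1,\dots,t_K$ be the extremal points of the Chebyshev polynomial of degree $K-1$ rescaled to $[K^{-2},1]$. Let $\zeta_j$ be their Lagrange weights for evaluation at zero. Then $\sum_j\zeta_j=1$ and $\sum_j\zeta_jt_j^l=0$ for $1\le l<K$. The weights alternate in sign, so evaluating that polynomial at zero gives

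$$\sum_j|\zeta_j|=\cosh\Big\{(K-1)\log\frac{K+1}{K-1}\Big\}\le\cosh2<4.$$

Let $(\Lambda,\sigma)=(Kt_j/16,\ \mathrm{sign}\,\zeta_j)$ with probability $|\zeta_j|/(4K^2t_j)$, and let $(\Lambda,\sigma)=(0,1)$ with the remaining probability. Then

$$E\sigma\Lambda=\frac1{64K},\quad E\Lambda\le\frac1{16K},\quad E\Lambda^2\le1,\quad E\sigma\Lambda^l=0\quad(2\le l\le K).\tag{S.11}$$

**Step 4: the laws for parts (i) and (ii).** Write $G_*=G(N)$ in part (i) and $G_*=G_{\mathcal A}(N)$ in part (ii). By Step 2, we may assume $G_*\ge n^{-1/2}$.

Choose $U$ in Definition 2 with sum at least $3NG_*/4$. Discard a point nearest to $z$, set another point $u_0$ aside, and discard the remaining points with $\varrho_k^a<G_*/4$. For large $n$, the points $u_1,u_2,\dots$ that are left satisfy

$$NG_*/4\le\sum_{k\ge1}\varrho_k^a\le NG_*.$$

Draw independent copies $(\Lambda_k,\sigma_k)$ from Step 3. Let $\mu$ have masses proportional to $3n$ at $z$, to $n$ at $u_0$, and to $\Lambda_k$ at $u_k$. Under the two priors, indexed by $\pm$, set

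$$g=c_*\sum_{k\ge1}\eta_k\varrho_k^\gamma\psi_k,\qquad M=\pm c_*\sum_{k\ge1}\sigma_k\eta_k\varrho_k^\alpha\psi_k.$$

Let $X_1=0$ when $Z=z$. Otherwise let $X_1$ be a sign with mean $g(Z)$. At the points $u_0,u_1,\dots$, put $\vartheta=M/(1+x_1'g)$. At those points, $E(\vartheta|Z)=M$ and $E(X_1\vartheta|Z)=0$. Thus

$$b=\mp\frac{c_*^2H}{n+\sum_k\Lambda_k\{1-g^2(u_k)\}},\qquad H=\sum_k\sigma_k\Lambda_k\varrho_k^a.$$

At every other $u$, put $\vartheta=M+b(x_1'-g)$, which does not affect $b$. We always have $|b|\le2c_*^2$, so $|\vartheta|,|\theta|\le\tau$.

By (S.11), $EH\asymp nG_*$ and $\mathrm{var}(H)\le NG_*=o\{(EH)^2\}$. Also, $E\sum_k\Lambda_k\le n/16$. Hence the event

$$\Omega_0=\Big\{\sum_k\Lambda_k\le2n,\ \ EH/2\le H\le2EH\Big\}$$

has probability at least $31/32-o(1)$. On $\Omega_0$, we have $\mu\{z\}\ge1/2$, $\Sigma\succeq\mathbf I/6$, and $cG_*\le\mp b\le c_*^2G_*$. In particular, $|b|\le4c_*^2\varrho_k^\alpha$ for every $k\ge1$. So (S.10) gives Assumption 4, and the law belongs to $\mathcal P$. Since $\theta(x_1,z)=bx_1$, (S.9) separates the targets under the two priors by $cG_*$ on $\Omega_0$.

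In part (ii), the model also holds. Outside $\{u_0,u_1,\dots\}$ we have $\vartheta=\theta$, so the two criteria in Definition 1 coincide. On that set, $\chi=0$. Both criteria are then Fréchet functions of mixtures of $\nu_+$ and $\nu_-$, and both are minimized at the common mean of $\nu_\pm$.

**Step 5: the priors are indistinguishable.** Observe a Poisson number of draws, with mean $4n+\sum_k\Lambda_k$. Given the parameters, there are at least $n$ draws with probability $1-o(1)$, and any estimator can be applied to the first $n$. Under each prior, the data at different atoms are independent. At $z$ and $u_0$, their laws do not depend on the prior.

At $u_k$, $k\ge1$, let $q_j^+$ and $q_j^-$ be the laws of $j$ observations, averaged over $\eta_k$, when $\pm\sigma_k$ equals $1$ and $-1$, respectively. A single observation has $X_1=\epsilon\in\{-1,1\}$ and response in $dy$ with probability

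$$\tfrac12\{1+\epsilon g(u_k)\}\,\nu(u_k)(dy)+\tfrac12M(u_k)(\nu_+-\nu_-)(dy).$$

Averaging over $\eta_k$ removes $g$ and $M$. Thus $q_j^+=q_j^-$ for $j\le1$.

On the event of $j$ observations at $u_k$, the two mixtures differ by $E(\sigma e^{-\Lambda}\Lambda^j/j!)(q_j^+-q_j^-)$. Expand the exponential, and use (S.11) and $\Lambda\le K/16$. The total variation distance at $u_k$ is at most

$$\sum_{j\ge2}\sum_{i\ge0}\frac{|E\sigma\Lambda^{i+j}|}{i!\,j!}\le\sum_{l>K}\frac{(K/8)^l}{l!}\le e^{-K}.$$

Over all atoms it is at most $Ne^{-K}=o(1)$. Apply the testing bound and subtract $P(\Omega_0^c)$. Under some law in the relevant class, the error is at least $cG_*$ with probability at least $1/2-1/32-o(1)$. Together with Step 2, this proves (i) and (ii).

**Step 6: part (iii).** Let $N_*$ be the smallest integer $N_*\ge n+1$ with $\mathrm{sep}(N_*)^\alpha\le\sqrt{N_*}/n$. Then $\omega_n\le2\sqrt{N_*}/n$. If $N_*=n+1$, Step 2 suffices.

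Otherwise, put $N=N_*-2\ge n$. Choose $N+1$ points with $\varrho_k^\alpha>\sqrt N/n$, and discard one nearest to $z$. Give mass $1/2$ to $z$ and mass $1/(2N)$ to each remaining point. Let $g=\frac12\sum_k\eta_k\psi_k$, define $X_1$ as in Step 4, and take

$$\vartheta(x_1',u)=b\{x_1'-4g(u)\},\qquad b\in\{0,\ c_*\sqrt N/n\}.$$

Here $\theta=\vartheta$, and by (S.10) these laws belong to $\mathcal M$ with $\gamma=0$. By (S.9), the two targets are at least $c\,\omega_n$ apart.

The predictors have the same law under both priors. Given the predictors, responses at different atoms are independent. If $u_k$ is observed once, then $E(\eta_k|X_1)=X_1/2$, so the conditional mean of $\vartheta$ is zero. Such an observation contributes no divergence, and neither does an observation at $z$.

By convexity, each other observation contributes at most $4(3b)^2$ to the Kullback–Leibler divergence from the case $b=0$. Their expected number is at most $n^2/(4N)$. The total divergence is therefore at most $9c_*^2$. The testing bound and Step 2 complete the proof. ∎

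### S6. Proof of Corollary 2

The lower bounds are Theorem 3. Every law in $\mathcal P$ has $r_n(\mu)\le\sqrt2\,r_n$, so Theorem 2 gives (iii).

Choose $h$ attaining $r_n$ within a factor of two. Theorem 1 and Lemma 3 give

$$\mathfrak R_n(\mathcal M)\le\mathfrak R_n(\mathcal P)\le C\{r_n+G(nK)+10^K/\sqrt n\}.$$

Taking $K=1$ covers the first case of (6.1). It also proves the claim without (6.1), because $G(n)\le C(\log n)G(n\log n)$.

In the second case of (6.1), let $K$ be the largest odd integer not exceeding $(\eta/2)\log_{10}n$. Then $G(nK)\le CG(n\log n)$, and

$$10^K/\sqrt n\le n^{-1/2+\eta/2}\le C\{r_n+G(n\log n)\}.\qquad∎$$

## References

Aneiros-Pérez, G. and Vieu, P. (2006). Semi-functional partial linear regression. *Statistics & Probability Letters* **76**, 1102–1110.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

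Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics* **22**, 238–270.

Im, C. J. and Kurisu, D. (2026). Robust local Fréchet regression: Nonasymptotic theory and minimax optimality. arXiv:2610.23757.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Mettu, R. R. and Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing* **32**, 816–832.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

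Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. arXiv:2002.03054.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics* **47**, 691–719.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *The Annals of Statistics* **40**, 2733–2763.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society* **44**, 522–536.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electronic Journal of Statistics* **16**, 4679–4741.

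Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics* **338**, 357–390.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tucker, D. C. and Wu, Y. (2025). Partially-global Fréchet regression. *Statistica Sinica* **35**, 713–736.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics* **47**, 857–883.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57**, 135–143.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
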